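\documentclass[10pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage[top=1.25in, left=1.2in, right=1.2in, bottom=1.5in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{An Elementary Proof of the Law of Large Numbers for the\\ Discrete Fourier Transform at Almost Every Frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Na Zhang proved a Baum--Katz rate of convergence, at almost every frequency, for the discrete Fourier transform of identically distributed, arbitrarily dependent random variables with finite $p$th moment, $1<p<2$. That proof rests on the Carleson--Hunt maximal inequality. We give a short, self-contained proof whose only input from Fourier analysis is the orthogonality of the exponentials. It covers the whole range $0<p<2$, and it also applies to variables that are stochastically dominated by a variable with finite $p$th moment.
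\end{abstract}

\section{Introduction and Results}

Etemadi (1981) showed that pairwise independence is enough for the strong law of large numbers for integrable, identically distributed variables. The convergence rates found by Baum and Katz (1965) for i.i.d.\ sequences also survive under pairwise independence, for moments of order below two. We quote the following result for comparison only. It can be found in Th\`anh (2020), whose proof follows a method of Rio (1995).

\begin{proposition}
Let $1\leq r\leq p<2$, and let $(X_n)_{n\geq 1}$ be pairwise independent and identically distributed, with $EX_1=0$ and $E|X_1|^p<\infty$. Then, for every $\epsilon>0$,
$$\sum_{n=1}^{\infty} n^{p/r-2}P\Big[\max_{1\leq k\leq n}|X_1+\dots+X_k|>\epsilon n^{1/r}\Big]<\infty.$$
\end{proposition}

Zhang (2017) discovered that, for $1<p<2$, the discrete Fourier transform has the same rate at almost every frequency, with no independence or centering at all. Zhang's proof splits the transform into a truncated part and a remainder. The truncated part is controlled by the Carleson--Hunt maximal inequality, quoted from Hunt and Young (1974), and two moment series are then summed by estimates from Stoica (2011). The strong law for $p=1$ is proved separately, from the theorem of Carleson (1966). Vishakha (2024) extended the truncation argument to random fields, using a multidimensional form of the same maximal inequality.

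The purpose of this note is to prove Zhang's results from first principles. The observation behind the proof is that, since $p<2$, we can afford to measure the coefficients in $\ell^q$, for some $q$ with $p<q<2$, instead of in $\ell^2$. The maximal inequality for $\ell^2$ coefficients contains Carleson's theorem, whereas the one for $\ell^q$ coefficients follows from orthogonality by a few lines of induction. We put the latter in a form that treats large and small coefficients together, so the transform does not have to be split and only one series has to be summed.

From now on $(X_n)_{n\geq 1}$ are real or complex random variables on $(\Omega,\mathcal F,P)$ with a common distribution and arbitrary dependence. We write $\mu(dt)=dt/2\pi$ for normalized Lebesgue measure on $[-\pi,\pi)$, and set
$$S_n(t)=\sum_{k=1}^{n}e^{ikt}X_k,\qquad M_n(t)=\max_{1\leq k\leq n}|S_k(t)|.$$

We prove the following statements.

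\begin{theorem}\label{theorem1}
Suppose that $E|X_1|<\infty$. Then, for almost every $t\in[-\pi,\pi)$, we have $S_n(t)/n\to0$ $P$-a.s.
\end{theorem}

The main result is the rate of convergence, from which the strong laws will be deduced.

\begin{theorem}\label{theorem2}
Let $0<p<2$ and $r>0$, and suppose that $E|X_1|^p<\infty$. There is a constant $C$, depending only on $p$ and $r$, such that for every $\epsilon>0$,
\begin{equation}\label{eq1}
\int_{-\pi}^{\pi}\sum_{n=1}^{\infty}n^{p/r-2}P\big[M_n(t)>\epsilon n^{1/r}\big]\,\mu(dt)\leq C\epsilon^{-p}E|X_1|^p.
\end{equation}
In particular, for almost every $t\in[-\pi,\pi)$,
\begin{equation}\label{eq2}
\sum_{n=1}^{\infty}n^{p/r-2}P\Big[\max_{1\leq k\leq n}|S_k(t)|>\epsilon n^{1/r}\Big]<\infty\qquad\text{for all }\epsilon>0.
\end{equation}
\end{theorem}

\begin{cor}\label{cor1}
Let $0<p<2$ and suppose that $E|X_1|^p<\infty$. Then, for almost every $t\in[-\pi,\pi)$, we have $S_n(t)/n^{1/p}\to0$ $P$-a.s.
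\end{cor}

\begin{remark}\label{remark1}
(a) In place of a common distribution, it is enough that for some constant $D$ and some random variable $X$,
\begin{equation}\label{eq3}
\frac1n\sum_{k=1}^{n}P(|X_k|\geq x)\leq D\,P(|X|\geq x)\qquad\text{for all }n\geq1,\ x>0.
\end{equation}
The moment assumptions are then made on $X$, and $E|X_1|^p$ in \eqref{eq1} becomes $D\,E|X|^p$. This covers Zhang's condition $P(|X_n|\geq x)\leq P(|X_1|\geq x)$.

(b) The functions $e^{ikt}$ may be replaced by any orthonormal sequence on a probability space, whose measure then takes the place of $\mu$.
\end{remark}

Zhang (2017) proved Theorem \ref{theorem1}, and proved \eqref{eq2} and Corollary \ref{cor1} for $1<p<2$, $1\leq r\leq p$. For $p=r=1$, the one-dimensional case of Theorem 3.5 in Vishakha (2024) gives \eqref{eq2} under \eqref{eq3} and $E|X|\log^+|X|<\infty$. Our proof shows that the logarithm is not needed in that case.

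The $\ell^q$ maximal inequality, \eqref{eq4} below, is not new. It is a special case of a moment inequality of M\'oricz (1976), and it is also a weak form of the classical Menshov--Paley--Zygmund theorem. We prove it in full by M\'oricz's bisection argument, a device that also appears in Billingsley (1968) and in Christ and Kiselev (2001). What this note contributes is its use, for each fixed $\omega$ and in the form \eqref{eq5}, in place of both the Carleson--Hunt inequality and the splitting.

\section{Proofs}

We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $a\wedge b$ for $\min(a,b)$. All sums and integrals that we interchange have nonnegative, jointly measurable terms, so Tonelli's theorem applies.

One deterministic lemma is needed.

\begin{lemma}\label{lemma1}
Let $0<q<2$ and $K=(1-2^{1/2-1/q})^{-1}$. For $a_1,\dots,a_n\in\mathbb C$, put $T_k(t)=\sum_{j=1}^{k}a_je^{ijt}$ and $M(t)=\max_{1\leq k\leq n}|T_k(t)|$. Then
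\begin{equation}\label{eq4}
\|M\|\leq K\Big(\sum_{j=1}^{n}|a_j|^q\Big)^{1/q},
\end{equation}
and, for every $x>0$,
\begin{equation}\label{eq5}
\mu\{M>x\}\leq K^2\sum_{j=1}^{n}\Big(1\wedge\frac{|a_j|^q}{x^q}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We prove \eqref{eq4} by induction on the number of nonzero coefficients. If there are none, it is trivial. Otherwise, normalize so that $\sum_j|a_j|^q=1$, and let $m$ be the first index with $\sum_{j\leq m}|a_j|^q>1/2$. Then
$$a_m\neq0,\qquad \sum_{j<m}|a_j|^q\leq\frac12,\qquad \sum_{j>m}|a_j|^q\leq\frac12.$$
Let $M'$ and $M''$ be defined like $M$, keeping only the coefficients with $j<m$ and with $j>m$, respectively, and setting the others to zero. Both omit $a_m$, so by the induction hypothesis $\|M'\|$ and $\|M''\|$ are at most $2^{-1/q}K$.

We have $|T_k|\leq M'$ for $k<m$, and $|T_k|\leq|T_m|+M''$ for $k\geq m$. Hence
$$M\leq|T_m|+\big((M')^2+(M'')^2\big)^{1/2}.$$
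Since every $|a_j|\leq1$, orthogonality gives $\|T_m\|^2=\sum_{j\leq m}|a_j|^2\leq\sum_j|a_j|^q=1$. Therefore
$$\|M\|\leq1+\big(\|M'\|^2+\|M''\|^2\big)^{1/2}\leq1+2^{1/2-1/q}K=K,$$
which proves \eqref{eq4}.

Now let $W$ be the sum on the right of \eqref{eq5}. If $W\geq1$, then \eqref{eq5} holds because $\mu$ is a probability measure and $K\geq1$. If $W<1$, then every term of $W$ is less than $1$, so $W=\sum_j|a_j|^q/x^q$. By Markov's inequality and \eqref{eq4},
\[
\mu\{M>x\}\leq\frac{\|M\|^2}{x^2}\leq K^2W^{2/q}\leq K^2W.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{theorem2}}

\begin{proof}
Replacing $X_k$ by $X_k/\epsilon$, we may take $\epsilon=1$ in \eqref{eq1}. Let $q=1+p/2$, so that $p<q<2$. Apply \eqref{eq5} with $a_j=X_j(\omega)$ and $x=n^{1/r}$, and take expectations:
\begin{equation}\label{eq6}
\int_{-\pi}^{\pi}P\big[M_n(t)>n^{1/r}\big]\,\mu(dt)
\leq K^2\sum_{j=1}^{n}E\Big(1\wedge\frac{|X_j|^q}{n^{q/r}}\Big)
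=K^2n\,E\Big(1\wedge\frac{|X_1|^q}{n^{q/r}}\Big).
\end{equation}
For every number $y\geq0$,
\begin{equation}\label{eq7}
\sum_{n=1}^{\infty}n^{p/r-1}\Big(1\wedge\frac{y^q}{n^{q/r}}\Big)
\leq2^{1+q/r}\int_0^{\infty}u^{p/r-1}\Big(1\wedge\frac{y^q}{u^{q/r}}\Big)du
=2^{1+q/r}\Big(\frac rp+\frac r{q-p}\Big)y^p.
\end{equation}
Here the inequality holds because $n\leq u\leq2n$ for $u\in[n,n+1]$, and the integral is evaluated by splitting it at $u=y^r$. Multiply \eqref{eq6} by $n^{p/r-2}$, sum over $n$, and use \eqref{eq7} with $y=|X_1|$. This gives \eqref{eq1}.

By \eqref{eq1}, for almost every $t$ the series in \eqref{eq2} is finite for all $\epsilon\in\{1,1/2,1/3,\dots\}$. It is nonincreasing in $\epsilon$, so it is then finite for all $\epsilon>0$.
\end{proof}

\subsection{Proof of Corollary \ref{cor1} and Theorem \ref{theorem1}}

\begin{proof}
We use the standard blocking argument. Fix a $t$ for which \eqref{eq2} holds with $r=p$, and let $\epsilon>0$. The series
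$$\sum_{n=1}^{\infty}\frac1n\,I\{M_n(t)>\epsilon n^{1/p}\}$$
has finite expectation, so it converges $P$-a.s. Whenever $|S_k(t)|>\epsilon(2k)^{1/p}$, the indicators with $k<n\leq2k$ all equal $1$, and the corresponding terms add up to at least $1/2$. In a convergent series this can happen for only finitely many $k$. Thus
$$\limsup_{k\to\infty}\frac{|S_k(t)|}{k^{1/p}}\leq2^{1/p}\epsilon,\qquad P\text{-a.s.}$$
Letting $\epsilon\to0$ along a sequence proves Corollary \ref{cor1}. Theorem \ref{theorem1} is the case $p=1$.
\end{proof}

\section{Appendix: Details about Remark \ref{remark1}}

\begin{proof}
(a) The common distribution was used only for the equality in \eqref{eq6}. Under \eqref{eq3}, for every $x>0$,
\begin{align*}
\sum_{j=1}^{n}E\Big(1\wedge\frac{|X_j|^q}{x^q}\Big)
&=\int_0^1\sum_{j=1}^{n}P\big(|X_j|\geq xv^{1/q}\big)\,dv\\
&\leq Dn\int_0^1P\big(|X|\geq xv^{1/q}\big)\,dv
=Dn\,E\Big(1\wedge\frac{|X|^q}{x^q}\Big).
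\end{align*}
With $x=n^{1/r}$, this bound replaces that equality. Condition \eqref{eq3} is preserved when $X$ and all the $X_k$ are divided by $\epsilon$, so the rest of the argument is unchanged.

(b) We used only that $\mu$ is a probability measure and that $\|T_m\|^2=\sum_{j\leq m}|a_j|^2$. This identity holds for every orthonormal sequence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} Baum, L.E. and Katz, M., Convergence rates in the law of large numbers, Trans. Amer. Math. Soc. 120 (1965), pp. 108--123.

\bibitem{Bi} Billingsley, P., Convergence of Probability Measures, Wiley, New York, 1968.

\bibitem{Ca} Carleson, L., On convergence and growth of partial sums of Fourier series, Acta Math. 116 (1966), pp. 135--157.

\bibitem{CK} Christ, M. and Kiselev, A., Maximal functions associated to filtrations, J. Funct. Anal. 179 (2001), pp. 409--425.

\bibitem{Et} Etemadi, N., An elementary proof of the strong law of large numbers, Z. Wahrsch. Verw. Gebiete 55 (1981), pp. 119--122.

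\bibitem{HY} Hunt, R.A. and Young, W.S., A weighted norm inequality for Fourier series, Bull. Amer. Math. Soc. 80 (1974), pp. 274--277.

\bibitem{Mo} M\'oricz, F., Moment inequalities and the strong laws of large numbers, Z. Wahrsch. Verw. Gebiete 35 (1976), pp. 299--314.

\bibitem{Ri} Rio, E., Vitesses de convergence dans la loi forte pour des suites d\'ependantes, C. R. Acad. Sci. Paris S\'er. I Math. 320 (1995), pp. 469--474.

\bibitem{St} Stoica, G., A note on the rate of convergence in the strong law of large numbers for martingales, J. Math. Anal. Appl. 381 (2011), pp. 910--913.

\bibitem{Th} Th\`anh, L.V., On the Baum--Katz theorem for sequences of pairwise independent random variables with regularly varying normalizing constants, C. R. Math. Acad. Sci. Paris 358 (2020), pp. 1231--1238; arXiv:2105.12998.

\bibitem{Vi} Vishakha, On the law of large numbers and convergence rates for the discrete Fourier transform of random fields, 2024, arXiv:2401.00640.

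\bibitem{Zh} Zhang, N., On the law of large numbers for discrete Fourier transform, Statist. Probab. Lett. 120 (2017), pp. 101--107; arXiv:1602.07268. Our description of its proofs refers to the arXiv version.

\end{thebibliography}

\end{document}
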